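# LONG MEMORY CAN COLLAPSE A PERFORMANCE-WEIGHTED MIXTURE OF LMS FILTERS AT EVERY STEP SIZE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The LMS-Bayesian algorithm mixes LMS predictors of orders $1,\dots,m$ according to their past squared errors. Kozat and Singer stated that, for variance-ergodic stationary Gaussian data and a suitable interval of step sizes, its weights concentrate on the Wiener-optimal order. We show that no such step size need exist. We consider Gaussian inputs with covariance asymptotic to $\kappa k^{-\alpha}$, $0<\alpha<1$, and spectral density bounded away from zero. For each such input and all sufficiently small step sizes, the weights concentrate almost surely on the first-order filter. For an explicit family this happens at every step size, although first-order Wiener prediction is worse than second-order by an arbitrarily large factor. The cause is an exact growth law: on these inputs, a filter with negative Lyapunov exponent has accumulated squared error $\exp\{(K+o(1))(\log n)^{1/\alpha}\}$ almost surely, with $K$ given by a variational formula. Scoring by another power of the error does not prevent the collapse. Clipping the score restores Wiener-optimal prediction in the small-step limit. No independence assumption is used.

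***Index Terms***— LMS, model mixture, order selection, long memory, Lyapunov exponent

## I. INTRODUCTION

In this paper, we ask how broad a class of Gaussian inputs the convergence theory of the LMS-Bayesian algorithm [1] can cover. The algorithm runs $m\ge2$ one-step predictors in parallel. Its filter of order $p$ has regressor $X_k=[x(k-1),\dots,x(k-p)]^T$ and obeys

$$\hat x_p(k)=w(k-1)^TX_k,\quad e_p(k)=x(k)-\hat x_p(k),\quad w(k)=w(k-1)+\mu e_p(k)X_k, \tag{1}$$

where $w(0)$ is any deterministic vector. With $L_p(n)=\sum_{k=1}^ne_p^2(k)$ and a constant $c>0$, the output is

$$\hat x(n)=\sum_{p=1}^mu_p(n)\hat x_p(n),\qquad u_p(n)=\frac{e^{-cL_p(n-1)}}{\sum_{j=1}^me^{-cL_j(n-1)}}. \tag{2}$$

Theorem 1 of [1] asserts that, for every variance-ergodic stationary Gaussian input and every $\mu$ in some nontrivial interval, all weights vanish except that of the optimal order. In particular, $u_1(n)\to0$ whenever a second tap reduces the Wiener error. Theorem 2 of [1] bounds the limiting mean-square error (MSE) of the mixture by that of its best constituent.

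We study the following inputs. A *long-memory input* is a zero-mean stationary Gaussian sequence $x(k)$, $k\in\mathbb Z$, with covariance $r$, such that

$$r(0)=1,\qquad r(k)\sim\kappa k^{-\alpha}\ \ (k\to\infty),\qquad \operatorname{Var}\Big(\sum_kv_kx(k)\Big)\ge\sigma^2\sum_kv_k^2 \tag{3}$$

for all finite sequences $v$. Here $0<\alpha<1$ and $\kappa,\sigma>0$. The last condition bounds the spectral density below. Since $r(k)\to0$, the input is mixing and hence variance-ergodic, so it meets the hypotheses of [1].

Among $n$ samples of such an input there are stretches of length proportional to $(\log n)^{1/\alpha}$ on which the local mean is large enough to destabilize LMS. The resulting error bursts exceed every power of $n$. The weights (2) therefore rank the filters by their largest bursts, and ordinary prediction accuracy has no influence on the ranking. We compute the size of the bursts and find conditions under which the shortest filter always wins.

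Section II reviews related work. Section III states and proves the results, and Section IV gives examples.

## II. BACKGROUND

Performance weighting over model orders was analyzed for RLS predictors and bounded sequences in [2]. Steady-state analyses of adaptive combinations [3], [4] work with constituents of finite MSE. Moment stability of LMS is known for classes of weakly dependent regressors [5]. The argument outlined in [1] replaces differences of accumulated losses by their expectations.

Rare events are known to separate the mean-square and almost-sure behavior of LMS [6], and to produce power-law tails for independent data [7]. The closest result is that of Li and Wu [8]. They construct dependent regressors for which stationary LMS has no finite positive moment, while a small-step Gaussian limit survives. Their main example has Gaussian marginals but is not a Gaussian process. It has one tap and independent regression noise. Our results concern prediction of a jointly Gaussian sequence through a delay line of any length. They give the exact almost-sure growth rate, which is what a comparison of orders requires.

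The scale $(\log n)^{1/\alpha}$ appears in the work of Zeevi and Glynn [9] on the maximum of a queue fed by fractional Brownian motion. Theorem 2 below is an analogue for noncommuting matrix products. The estimate in Lemma 5(ii) is an elementary relative of the avalanche principle [10].

We use the following standard facts. For a Gaussian vector with covariance $\Sigma$, write $|h|_\Sigma^2=h^T\Sigma^{-1}h$.

- **Carbery–Wright [11].** A polynomial $Q$ of degree at most $d$ in a Gaussian vector satisfies $\Pr\{|Q|\le\delta\|Q\|_{L^2}\}\le Cd\,\delta^{1/d}$.
- **Borell [12].** If $\Pr\{x\in\mathcal E\}\ge1/2$, then $\Pr\{x\notin\mathcal E+\{h:|h|_\Sigma\le\rho\}\}\le e^{-\rho^2/2}$. We also use the resulting Gaussian concentration of Lipschitz functions.
- **Nelson [13].** Events determined by two jointly Gaussian vectors with largest canonical correlation $\rho$ satisfy $\Pr(\mathcal E\cap\mathcal E')\le(\Pr\mathcal E\Pr\mathcal E')^{1/(1+\rho)}$.
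- **Random products [14], [15].** For stationary ergodic matrices with integrable $\log^+$ norm, $n^{-1}\log\|A_n\cdots A_1\|$ converges almost surely to the Lyapunov exponent. If this exponent is negative, an affine recursion with jointly stationary ergodic, $\log^+$-integrable forcing has a stationary solution, given by its convergent backward series.

## III. CONVERGENCE RESULTS UNDER LONG MEMORY

Throughout, $x$ satisfies (3), and $\varepsilon^2=E[x(1)-x(0)]^2$.

**Theorem 1.** *Suppose that either*

*(a) $0<\mu\le\mu_0$, where $\mu_0>0$ depends on the input and on $m$; or*

*(b) $\mu>0$ is arbitrary and $\varepsilon^{1/60}\log(2/\sigma)\le\delta_0$, where $\delta_0>0$ depends only on $\alpha$ and $m$.*

*Then, for every $c>0$, almost surely*

$$u_1(n)\to1\qquad\text{and}\qquad\hat x(n)-\hat x_1(n)\to0.$$

*The same holds if the weights use $\sum_k|e_p(k)|^s$ in place of $L_p$, for any $s>0$.*

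Section IV gives inputs that satisfy (b) and have optimal order greater than one. For them, Theorem 1 of [1] and its corollary fail at every step size.

To describe the bursts, put $A_k=I-\mu X_kX_k^T$ and $M(i,k)=A_k\cdots A_{i+1}$, with $M(i,i)=I$. For $a\in\mathbb R$, let $\Gamma_N(a)=E\log\|M(0,N)\|$ when the input is $x+a$. The corresponding Lyapunov exponent is $\gamma_p(a)=\lim_N\Gamma_N(a)/N$. Define

$$B_t=\Big\{a\in L^2[0,t]:\ \Big(\int a\psi\Big)^2\le2\iint\frac{\psi(u)\psi(v)}{|u-v|^\alpha}\,du\,dv\ \text{ for all }\psi\in L^2[0,t]\Big\},$$

$$V(G)=\sup_{t>0}\ \sup_{a\in B_t}\int_0^tG(a(u))\,du,\qquad \ell_n=(\kappa\log n)^{1/\alpha}.$$

**Theorem 2.** *For every $p\ge1$ and $\mu>0$, almost surely $\liminf_n\ell_n^{-1}\log L_p(n)\ge2V(\gamma_p)>0$. If $\gamma_p(0)<0$, as is the case for all sufficiently small $\mu$, then $V(\gamma_p)<\infty$ and*

$$\lim_{n\to\infty}\frac{\log L_p(n)}{(\kappa\log n)^{1/\alpha}}=2V(\gamma_p)\quad\text{almost surely}.$$

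**Corollary.** *For every $p$ and $\mu$, $L_p(n)$ almost surely outgrows every power of $n$, and $\sup_nE[e_p^2(n)]=\infty$. Under (a) or (b), the same statements hold for the error of the mixture.*

This follows from the two theorems and Fatou's lemma. Thus the MSE comparison in [1] has no finite benchmark on these inputs. The collapse nevertheless has a cost at typical times. Let $\hat x_p^*(n)$ be the Wiener prediction of order $p$, and let $\sigma_p^2$ be its MSE.

**Theorem 3.** *For every $\delta>0$ and $p\le m$,*

$$\lim_{\mu\to0}\limsup_{n\to\infty}\Pr\{|\hat x_p(n)-\hat x_p^*(n)|>\delta\}=0. \tag{4}$$

*In the same sense, the mixture output $\hat x(n)$ approaches $\hat x_1^*(n)$. If the weights instead use $\sum_k\min\{e_p^2(k),B\}$ for a fixed $B>0$, it approaches $\hat x_m^*(n)$.*

### A. Products of LMS matrices

Let $h$ be a deterministic shift, and normalize the input as $y=\sqrt\mu\,(x+h)$, with regressors $Y_k$. Then $A_k=I-Y_kY_k^T$ and $w(k)=A_kw(k-1)+y(k)Y_k$. Set

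$$\Lambda(b)=\log\big(2+\sqrt\mu\,b+\mu+1/(\mu\sigma^2)\big)\ge1 .$$

Constants multiplying $\Lambda$ below do not depend on $\mu$ or on the input.

**Lemma 1.** *Let $Q$ be a polynomial of degree at most $d$ in $J$ samples of $y$, whose coefficients are functions of the other samples. Suppose $|h|\le b$ on these $J$ samples, and let $Q^*>0$ be the maximum of $|Q|$ on $[-1,1]^J$. Then, with $C=C(J,d)$,*

$$\Pr\{|Q|<Q^*e^{-C(\Lambda(b)+\tau)}\}\le Ce^{-\tau},\qquad\tau\ge0.$$

*Proof.* Given the other samples, the $J$ samples equal $\theta+SG$, where $G$ is standard Gaussian and $SS^T\succeq\mu\sigma^2I$ by (3). The cube corresponds to values of $G$ in the ball of radius $R=1+(\sqrt J+|\theta|)/(\sigma\sqrt\mu)$. Equivalence of norms on polynomials gives $Q^*\le CR^d(E_GQ^2)^{1/2}$.

Each coordinate of $\theta$ is Gaussian, with mean at most $\sqrt\mu\,b$ in modulus and variance at most $\mu$. Hence $\log R\le C(\Lambda(b)+\tau)$ outside an event of probability $Ce^{-\tau}$. Apply Carbery–Wright conditionally. □

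The next lemma says that a bounded number of samples can steer the recursion in any direction, despite the delay-line structure.

**Lemma 2.** *Let $J=7p+5$. There is $c_p>0$ with the following properties. Fix $j$, all samples outside the block $y(j+1),\dots,y(j+J)$, the vector $w(j)$, and unit vectors $u,v$.*

*(i) Some choice of the block in $[-1,1]^J$ gives $|v^TM(j+1,j+J+p)u|\ge c_p$.*

*(ii) Two choices in $[-1,1]^J$ give values of $v^Tw(j+J+p)$ that differ by at least $c_p$.*

*Proof.* Take the block to be

$$\beta,\ 0^p,\ z_1,\ 0^p,\ z_2,\ 0^p,\ z_3,\ 0^p,\ \beta',$$

where $0^p$ denotes $p$ zeros and $z_i\in[-1,1]^{p+1}$. The $p$ regressors containing $\beta$ have squared lengths $\beta^2+\rho_i$, with $\rho_i$ fixed by the outside samples. Choose $\beta^2\in[0,1]$ at distance at least $1/(2p)$ from every $1-\rho_i$, and choose $\beta'$ likewise. The product in (i) is then

$$B''W(z_3)W(z_2)W(z_1)B'.$$

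Here $B'$ and $B''$ have smallest singular values at least $(2p)^{-p}$, and $W(z)$ is the product generated by $z$ padded with zeros.

Let $f_1,\dots,f_p$ be the standard basis. Put $T_0=I=W(0)$ and $T_d=\sum_{i=1}^{p-d}(f_if_{i+d}^T+f_{i+d}f_i^T)$. Suppose $z$ consists of two pulses $a,b$ at distance $d<p$. The coefficient of $ab$ in $W(z)$ is $-T_d$, so $T_d$ lies in the linear span of the matrices $W(z)$.

For $p\ge2$, take $a=b=1$ and $d=p-1$. The successive regressors are $f_1,\dots,f_{p-1}$, then $f_1+f_p$, then $f_2,\dots,f_p$. Thus $W(z)=-f_1f_p^T$. Since

$$T_{i-1}f_1f_p^TT_{p-k}=f_if_k^T,$$

the triple products span all matrices. This is immediate for $p=1$. Compactness of the unit sphere now gives (i).

For (ii), let $z_1$ be a single unit pulse. Its regressors are $f_1,\dots,f_p$ and their targets are zero, so it resets $w$ to zero. Take $z_2=0$, and let $z_3$ consist of pulses $a,b$ at distance $d\le p$. Just before $\beta'$, the weight vector is a polynomial in $(a,b)$ whose coefficient of $ab$ is $f_d$. The reachable vectors therefore include zero and span $\mathbb R^p$. The remaining steps apply $B''$ and add a vector independent of $z_3$. Compactness gives (ii). □

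We record three consequences. First,

$$\frac1p\sum_{k=1}^N\log\big|1-|Y_k|^2\big|\le\log\|M(0,N)\|\le\sum_{k=1}^N\log(1+|Y_k|^2), \tag{5}$$

where the lower bound comes from the determinant. By Lemma 1, if $b_k$ bounds $|h|$ on the $k$th regressor, then

$$\big\|\log\|M(0,N)\|\big\|_{L^2}\le C\sum_{k=1}^N\Lambda(b_k). \tag{6}$$

Second, products can be joined at bounded expected cost. If $|h|\le b$ on the block of Lemma 2, then

$$E\log\|M(i,k)\|\ge E\log\|M(i,j+1)\|+E\log\|M(j+J+p,k)\|-C\Lambda(b). \tag{7}$$

Indeed, the two outer products do not involve the block. Choose $u$ as a top left singular vector of the earlier product, and $v$ as a top right singular vector of the later one. Then apply Lemma 1 to the polynomial in Lemma 2(i).

The gap in (7) contains $J'=J+p-1$ factors. Iteration for a constant shift gives $\gamma_p(a)\ge(\Gamma_N(a)-C\Lambda(|a|))/(N+J')$. Together with subadditivity and (6), this yields

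$$0\le\Gamma_N(a)/N-\gamma_p(a)\le C\Lambda(|a|)/N. \tag{8}$$

Third, let $\Phi_N(h)=E\log\|M(0,N)\|$, viewed as a function of the $N+p-1$ relevant shifts. Differentiating the Gaussian density and using (6) gives

$$|\nabla\Phi_N(h)|\le C'(1+|h|), \tag{9}$$

where $C'$ may depend on $N$, $\mu$ and the input. Thus $\Gamma_N$ and $\gamma_p$ are continuous, with at most logarithmic growth. Also $\gamma_p(a)\to\infty$ as $|a|\to\infty$, by (5) and Carbery–Wright.

**Lemma 3.** *Let $H_p(n)=\max_{0\le i\le k\le n}\log\|M(i,k)\|$ for the unshifted input. Almost surely, $\log L_p(n)=2H_p(n)+O(\log n)$.*

*Proof.* Almost surely, $\max_{k\le n}|x(k)|=O(\sqrt{\log n})$. The expansion

$$w(k)=M(0,k)w(0)+\mu\sum_{i=1}^kM(i,k)x(i)X_i$$

therefore gives the upper bound. In the other direction, (1) gives

$$\max_{k\le n}|w(k)|\le|w(0)|+\mu L_p(n)^{1/2}\Big(\sum_{k\le n}|X_k|^2\Big)^{1/2}. \tag{10}$$

For $J+p\le i\le k\le n$, write $w(k)=M(i,k)w(i)+\xi$. Neither $M(i,k)$ nor $\xi$ involves the block of Lemma 2 with $j=i-J-p$. Project $w(k)$ on a top left singular vector of $M(i,k)$. The result is a polynomial in the block of degree at most $2(J+p)$, and Lemma 2(ii) gives $Q^*\ge c_p\|M(i,k)\|/2$.

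Apply Lemma 1 with $\tau=4\log n$, a union bound, and Borel–Cantelli. Almost surely, for large $n$, we obtain $|w(k)|\ge n^{-C}\|M(i,k)\|$ for all these pairs. Starting points $i<J+p$ cost only a fixed random factor. Now use (10) and $L_p(n)\ge L_p(1)>0$. □

### B. Proof of Theorem 2

Constants in this subsection may depend on $\mu$ and the input. Fix $t>0$ and put $T=\lceil t\ell_n\rceil$. Identify $h\in\mathbb R^T$ with a step function on $T$ equal cells of $[0,t]$. With $\Sigma$ the covariance of $T$ consecutive samples, let

$$\mathcal D_n=\{h:|h|_\Sigma^2\le2\log n\}.$$

**Lemma 4.** *The set $B_t$ is compact, and $\mathcal D_n\to B_t$ in Hausdorff distance in $L^2[0,t]$. It contains every constant $a$ with $a^2\le2t^{-\alpha}$. For $a\in B_t$ and $\lambda>0$,*

$$|\{u:|a(u)|>\lambda\}|\le C_\alpha\lambda^{-2/\alpha},\qquad V(G(\lambda\,\cdot))=\lambda^{2/\alpha}V(G). \tag{11}$$

*Proof.* Let $K$ have kernel $|u-v|^{-\alpha}$ on $[0,t]$, and let $K_n$ have kernel $(\log n)r(i-j)$ on the pair of cells $(i,j)$. The sets $B_t$ and $\mathcal D_n$ are the images of the ball of radius $\sqrt2$ under $K^{1/2}$ and $K_n^{1/2}$, respectively.

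The kernels converge uniformly on $|u-v|\ge\delta$. Their row integrals over $|u-v|<\delta$ are $O(\delta^{1-\alpha})+o(1)$. Schur's test gives $\|K_n-K\|\to0$. Hence $K$ is compact and $\|K_n^{1/2}-K^{1/2}\|\to0$, which proves the first two claims.

The kernel $(|u|^{-\alpha}-t^{-\alpha})_+$ is positive semidefinite by Pólya's convexity criterion. Thus $\langle\psi,K\psi\rangle\ge t^{-\alpha}(\int\psi)^2$, which proves the claim about constants.

For $S=\{|a|>\lambda\}$, the test function $\psi=\operatorname{sign}(a)1_S$ gives $\lambda^2|S|^2\le C_\alpha|S|^{2-\alpha}$. Finally, $a(u)\mapsto\lambda a(\lambda^{2/\alpha}u)$ maps $B_t$ onto $B_{t\lambda^{-2/\alpha}}$, which gives the scaling rule. □

It follows that $V(G)>0$ if $G$ is positive somewhere. Also, $V(G)<\infty$ if $G\le0$ near zero and $G(a)\le C(1+|a|)$. This proves the positivity and finiteness claims of Theorem 2. The negativity of $\gamma_p(0)$ for small $\mu$ is proved in Section III-D.

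Since $\log n=o(\ell_n)$, Lemma 3 reduces the rest to estimating $H_p(n)/\ell_n$. It suffices to work along $n=2^j$, because $H_p$ is nondecreasing and $\ell_{2n}/\ell_n\to1$.

**Lower bound.** Fix $t$, $a\in B_t$ and $0<\delta<1$. Put $a'=(1-\delta)a$ and $\mathcal I=\int_0^t\gamma_p(a'(u))\,du$. Choose $h_n\in(1-\delta)\mathcal D_n$ converging to $a'$.

Within the $T$ samples, fit as many runs of $N$ matrix factors as possible, separated by gaps of $J'$ factors. Let $M$ be the whole product, including the gaps. Apply (7) at each gap, with input $x+h_n$. Since $|h_n|^2=O(\ell_n)$, Cauchy–Schwarz bounds the total cost by $C\ell_n/\sqrt N$, with $C$ independent of $N$.

The sum of the expected log norms of the runs, divided by $\ell_n$, tends to

$$\frac1{N+J'}\int_0^t\Gamma_N(a'(u))\,du.$$

This is immediate for a fixed step function, and extends to $h_n\to a'$ by (9) and Cauchy–Schwarz. As $\Gamma_N\ge N\gamma_p$, a sufficiently large fixed $N$ gives $E\log\|M\|\ge(\mathcal I-\delta)\ell_n$ for large $n$.

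By (6), $\log\|M\|$ has $L^2$ norm $O(\ell_n)$. Hence the event

$$\mathcal E=\{\log\|M\|\ge(\mathcal I-2\delta)\ell_n\}$$

has probability at least some $c_1>0$ under the shifted input. Let $\pi_n$ be its probability under the original input. Hölder's inequality for the Gaussian likelihood ratio, with exponents $1/\delta$ and $1/(1-\delta)$, gives

$$\pi_n\ge c_1^{1/\delta}\exp\Big(-\frac{|h_n|_\Sigma^2}{2(1-\delta)}\Big)\ge c_1^{1/\delta}n^{-1+\delta}.$$

Place on the order of $n^{1-\delta/2}$ translates of this window in $[1,n]$, separated by at least $n^{\delta/2}$ samples. By (3), any two have canonical correlations at most $\rho=CTn^{-\alpha\delta/2}$. Nelson's inequality bounds the probability that both events occur by

$$\pi_n^{2/(1+\rho)}=\pi_n^2\big(1+O(n^{-\alpha\delta/4})\big).$$

By Chebyshev's inequality, the probability that none occurs is $O(n^{-\alpha\delta/4})$. This is summable along $n=2^j$, so almost surely $\liminf H_p(n)/\ell_n\ge\mathcal I-2\delta$. Optimize over $t$ and $a$, use (11), and let $\delta\to0$. We obtain $\liminf H_p(n)/\ell_n\ge V(\gamma_p)$.

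**Upper bound.** Assume $\gamma_p(0)<0$. Regard $N^{-1}\log\|M(0,N)\|$ as a function of its $N+p-1$ samples. It is upper semicontinuous and bounded above by a function of logarithmic growth. Its least $\lambda$-Lipschitz majorant $F$ is therefore finite and decreases to it as $\lambda\to\infty$. Consequently, $\varphi(a)=EF(x+a)$ decreases to $\Gamma_N(a)/N$.

Write $F_j$ for $F$ evaluated on the samples of $M(j,j+N)$. Split a product into runs of length $N$ and average over the $N$ possible offsets. Almost surely, uniformly for $0\le i\le k\le n$,

$$\log\|M(i,k)\|\le\sum_{j=i}^{k-N}F_j+O(\log n). \tag{12}$$

First choose $N,\lambda$ so that $\varphi(0)<0$. A sum of $q$ consecutive $F_j$ has Lipschitz constant $O(\sqrt q)$, and the covariance of its samples has norm $O(q^{1-\alpha})$. By Gaussian concentration, the sum is positive with probability at most $e^{-c_2q^\alpha}$. Fix $t$ so large that this is at most $n^{-4}$ for $q\ge t\ell_n/4$. By Borel–Cantelli, windows of length at least $t\ell_n/2$ contribute only $O(\log n)$ to $H_p(n)$.

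For shorter windows, keep $t$ and fix $0<\delta<1$. Choose new $N,\lambda$ so that

$$\sup_{a\in2B_t}\int_0^t(\varphi-\gamma_p)(a(u))\,du\le\delta.$$

This is possible by (8), followed by Dini's theorem on the compact set $2B_t$. The integrand is nonnegative, and restriction to $[0,t']$ maps $B_t$ into $B_{t'}$. Hence (11) gives

$$\max_{t'\le t}\int_0^{t'}\varphi(a(u))\,du\le(1+\delta)^{2/\alpha}V(\gamma_p)+\delta,\qquad a\in(1+\delta)B_t. \tag{13}$$

For $z\in\mathbb R^T$, let $\Psi(z)$ be $\ell_n^{-1}$ times the largest initial partial sum of the $F_j$ along $z$. It is Lipschitz in the $L^2[0,t]$ norm, uniformly in $n$. For a fixed step function $a$, sampled on the cells, the ergodic theorem shows that $\Psi(x+a)$ converges in probability to the left side of (13).

Cover $(1+\delta)B_t$ by finitely many small balls centered at step functions. By Lemma 4, for large $n$, with probability at least $1/2$,

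$$\sup_{h\in(1+\delta)\mathcal D_n}\Psi(x+h)\le V_\delta:=(1+\delta)^{2/\alpha}V(\gamma_p)+2\delta.$$

Borell's inequality now gives $\Pr\{\Psi(x)>V_\delta\}\le n^{-(1+\delta)^2}$. A union bound over $n$ starting points is summable along $n=2^j$. By (12), almost surely $\limsup H_p(n)/\ell_n\le V_\delta$. Let $\delta\to0$. □

### C. Proof of Theorem 1

Put $g(b)=\log^+|1-b^2|$. This function is 3-Lipschitz, is nondecreasing in $|b|$, and vanishes for $b^2\le2$. Thus $0<V(g)<\infty$.

**Lemma 5.** *Let $p\ge2$ and $\eta=\varepsilon\sqrt\mu$. With $C$ depending only on $p$:*

*(i) If $\eta\le1$, then $\gamma_p(a)\ge Eg\big(\sqrt{p\mu}\,(a+x(0))\big)-C\Lambda(|a|)\eta^{1/3}$.*

*(ii) If $\mu\ge2^{10}$ and $r(1)\ge1/2$, then $\gamma_p(0)\ge\log\mu+E\log|X_1^TX_2|-C\Lambda(0)\mu^{-1/60}$.*

*Proof.* (i) Let $\bar Y=y(0)[1,\dots,1]^T$, $A=I-\bar Y\bar Y^T$, and $\Delta_k=Y_k-\bar Y$. Since $p\ge2$, we have $\|A\|=e^{g(|\bar Y|)}\ge\max\{1,|\bar Y|/2\}$. Hence

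$$\|A_k-A\|\le\|A\|(4+|\Delta_k|)|\Delta_k|.$$

On the event $\sum_{k\le N}|\Delta_k|\le1/15$, expanding the product gives $\|M(0,N)-A^N\|\le(e^{1/3}-1)\|A\|^N$. As $A$ is symmetric, $\|M(0,N)\|\ge\|A\|^N/2$ on this event.

The sum of the $|\Delta_k|$ has $L^2$ norm at most $CN^2\eta$, so the event fails with probability at most $CN^4\eta^2$. Use (6) and Cauchy–Schwarz on the complement, and then (8). This gives

$$\gamma_p(a)\ge Eg(|\bar Y|)-C\Lambda(|a|)(N^{-1}+N^2\eta).$$

Take $N=\lceil\eta^{-1/3}\rceil$.

(ii) Put $\nu=\mu^{-1/10}\le1/2$ and $q_k=X_k^TX_{k+1}$, so that $Eq_k=pr(1)\ge1$. By Markov and Carbery–Wright, outside an event of probability $CN\nu^{1/2}$,

$$|X_k|\le1/\nu\quad(1\le k\le N+1),\qquad|q_k|\ge\nu\quad(1\le k\le N).$$

Assume these bounds. Set $v_0=X_1$, $\tau_k=\mu X_k^Tv_{k-1}$, and $v_k=A_kv_{k-1}=v_{k-1}-\tau_kX_k$.

We claim that $|v_{k-1}|\le\nu^3|\tau_k|$. This holds for $k=1$ because $|X_1|\ge\nu^2$. If it holds at $k$, the identity $\tau_{k+1}=\mu X_{k+1}^Tv_{k-1}-\mu q_k\tau_k$ gives

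$$|\tau_{k+1}|\ge(1-\nu)\mu|q_k||\tau_k|,\qquad|v_k|\le2|\tau_k|/\nu\le\nu^3|\tau_{k+1}|.$$

This proves the claim. Since $\tau_{N+1}=\mu X_{N+1}^TM(0,N)X_1$, it follows that

$$\|M(0,N)\|\ge\nu^3\prod_{k=1}^N(1-\nu)\mu|q_k|.$$

Treat the exceptional event by (6), Carbery–Wright and Cauchy–Schwarz. By (8), the total error in the asserted bound is at most $C\Lambda(0)\big(N^{-1}+\nu+(N\nu^{1/2})^{1/2}\big)$. Take $N=\lceil\nu^{-1/6}\rceil$. □

We now show that, under (a) or (b), for each $2\le p\le m$ there is $c_3>0$ such that almost surely

$$\log L_p(n)-\log L_1(n)\ge c_3\ell_n\quad\text{for all large }n. \tag{14}$$

**Small steps.** Let $\mu\le1/4$, and let $D$ be an upper bound on $\varepsilon^{1/3}\log(2/\sigma)$. Lemma 5(i) gives

$$\gamma_p(b/\sqrt{p\mu})\ge g(b)-C(1+D)\mu^{1/7}(1+|b|).$$

Evaluate this on a fixed, nearly optimal function for $V(g)$. By (11),

$$V(\gamma_p)\ge(p\mu)^{1/\alpha}\big(V(g)-o(1)\big)\qquad(\mu\to0), \tag{15}$$

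where the $o(1)$ depends only on $\alpha$, $p$ and $D$.

For order one, $\gamma_1(b/\sqrt\mu)=E\log|1-Z^2|$ with $Z\sim N(b,\mu)$. This is at most $g(b)+3\sqrt\mu$. It is negative for $|b|\le1/2$, because

$$\log|1-Z^2|\le-Z^2+Z^4/2,\qquad EZ^4\le3(EZ^2)^2,\qquad EZ^2\le1/2.$$

Both parts of (11) therefore give

$$V(\gamma_1)\le\mu^{1/\alpha}\big(V(g)+C_\alpha\sqrt\mu\big). \tag{16}$$

Thus $V(\gamma_p)>V(\gamma_1)$ for $\mu\le\mu_0(\alpha,m,D)$, and Theorem 2 gives (14). This covers (a).

For (b), take $\delta_0<\log2$. Then $\varepsilon<1$ and we may use $D=1$, so $\mu_0$ depends only on $\alpha$ and $m$. For $\mu>\mu_0$, it suffices to prove

$$\gamma_p(0)>G_1:=Eg(\sqrt\mu\,x(0)). \tag{17}$$

Indeed, almost surely $H_1(n)\le\sum_{k=0}^{n-1}g(\sqrt\mu\,x(k))=n(G_1+o(1))$, whereas $H_p(n)\ge n(\gamma_p(0)+o(1))$. Lemma 3 then gives (14). Note that (3) implies $\sigma\le\varepsilon$, and that $\varepsilon\le(\delta_0/\log2)^{60}$.

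**Intermediate steps, $\mu_0<\mu\le1/\varepsilon$.** Here $\eta\le\sqrt\varepsilon$ and $\Lambda(0)\le C\log(2/\sigma)$, with $C$ depending on $\mu_0$. The error in Lemma 5(i) at $a=0$ is at most $C\delta_0$. On the other hand,

$$Eg(\sqrt{p\mu}\,x(0))-G_1\ge(\log2)\Pr\{\mu_0x(0)^2\ge2\}>0.$$

The right side depends only on $\mu_0$. Hence (17) holds for sufficiently small $\delta_0$.

**Large steps, $\mu>1/\varepsilon$.** For small $\delta_0$, Lemma 5(ii) applies, and its error is at most

$$C\big(\log\mu+\log(2/\sigma)\big)\mu^{-1/60}\le C\delta_0.$$

We have $\|X_1^TX_2-px(0)^2\|_{L^2}\le C\varepsilon$, and Carbery–Wright makes the logarithms uniformly integrable. Thus, uniformly over inputs as $\varepsilon\to0$,

$$E\log|X_1^TX_2|\to\log p+E\log x(0)^2.$$

Meanwhile $G_1\le\log\mu+E\log(x(0)^2+\varepsilon)$. Therefore $\gamma_p(0)-G_1\ge\log p-o(1)$ as $\delta_0\to0$, uniformly in this range of $\mu$. This proves (17) and completes the proof of (14).

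**The weights.** Put $S_p(n)=\sum_{k\le n}|e_p(k)|^s$. Then $\log S_p(n)=(s/2)\log L_p(n)+O(\log n)$. By (14) and Theorem 2, eventually $S_p(n)\ge2S_1(n)$ and $S_p(n)\ge n$ for $p\ge2$. Using (10), we obtain

$$u_p(n+1)\le e^{-cS_p(n)/2},\qquad|\hat x_p(n+1)|+|\hat x_1(n+1)|\le n^CS_p(n)^{1/s}.$$

Both $u_p$ and $u_p|\hat x_p-\hat x_1|$ tend to zero. □

### D. Proof of Theorem 3

This is a standard averaging argument, arranged to need no moments of $w$; compare [8]. Let $w^*$ and $e^*$ be the Wiener filter and error of order $p$. Put $R=E[X_kX_k^T]$, with smallest eigenvalue $\lambda>0$. The deviation $v=w-w^*$ satisfies

$$v(k)=A_kv(k-1)+\mu e^*(k)X_k,\qquad E[e^*(k)X_k]=0.$$

Over successive blocks of $N=\lceil1/\mu\rceil$ steps, this recursion is a stationary ergodic sequence of maps $v\mapsto M_jv+b_j$.

As $\mu\to0$, we have $M_0\to e^{-R}$ and $b_0\to0$ in probability. To see this, represent one step by the matrix $I-\mu Z_k$, where

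$$Z_k=\begin{bmatrix}X_kX_k^T&-e^*(k)X_k\\0&0\end{bmatrix},$$

and split the block into $q$ nearly equal pieces. On each piece, the product differs from $I-\mu\sum Z_k$ by at most $S^2e^S$, where $S=\mu\sum\|Z_k\|$. Apply the ergodic theorem to each piece, and then let $q\to\infty$.

The logarithm of the norm of the block product is at most $\mu\sum_{k=1}^N\|Z_k\|$, which is bounded in $L^2$. Therefore, for fixed $\delta>0$,

$$\xi_j=(\log\|M_j\|+\lambda)^++\log(1+|b_j|/\delta)$$

satisfies $E\xi_0\to0$. In particular, $\gamma_p(0)\le(E\xi_0-\lambda)/N<0$ for small $\mu$. There is then a stationary ergodic solution $\tilde v$, the difference $v(n)-\tilde v(n)$ tends to zero exponentially almost surely, and

$$\tilde v(0)=\sum_{j\ge1}M_{-1}\cdots M_{-j+1}b_{-j}.$$

By the maximal ergodic inequality, outside an event of probability $2E\xi_0/\lambda$, we have $\sum_{i=1}^j\xi_{-i}\le\lambda j/2$ for every $j$. The $j$th term of the series then has norm at most $\delta e^{\lambda-\lambda j/2}$. Since $\delta$ is arbitrary, $\tilde v(0)\to0$ in probability as $\mu\to0$. This proves (4), and Theorem 1(a) gives the assertion about the original mixture.

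The average clipped score of filter $p$ converges almost surely to its stationary expectation. As $\mu\to0$, that expectation tends to $E\min\{\sigma_p^2G^2,B\}$, with $G$ standard Gaussian. This quantity is strictly increasing in $\sigma_p$. Hence, for small $\mu$, the clipped weights vanish almost surely on every order with $\sigma_p>\sigma_m$. The predictions of those orders are tight, so their contribution vanishes in probability. Every remaining order has $\hat x_p^*=\hat x_m^*$, and (4) finishes the proof. □

## IV. EXAMPLES

**Failure at every step size.** Fix $\alpha\in(0,1)$ and $m\ge2$. For $0<\theta<1$, let

$$r(k)=(1-\theta^4)(1+\theta^2k^2)^{-\alpha/2}+\theta^4\,1_{\{k=0\}}.$$

The first term is a mixture of the covariances $e^{-\lambda k^2}$, $\lambda>0$, and the second is white noise. Thus (3) holds with $\sigma=\theta^2$. As $\theta\to0$, we have $\varepsilon^2\sim\alpha\theta^2$, so condition (b) holds for all sufficiently small $\theta$.

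The Wiener errors satisfy $\sigma_1^2=1-r(1)^2\sim\alpha\theta^2$ and

$$\sigma_2^2\le E[x(2)-2x(1)+x(0)]^2=6-8r(1)+2r(2)=O(\theta^4).$$

The ratio $\sigma_1^2/\sigma_2^2$ is therefore arbitrarily large. Nevertheless, for this one input, $u_1(n)\to1$ almost surely for every $\mu>0$ and every $c>0$. By Theorem 3, at small step sizes the mixture's typical error has scale $\sigma_1$, while its own second-order constituent has scale $\sigma_2$.

**Failure under an arbitrarily small perturbation.** Take any stationary Gaussian autoregression, such as the fourth-order process simulated in [1]. Add any positive multiple of independent fractional Gaussian noise with Hurst index $H\in(1/2,1)$. After normalizing the variance, the sum satisfies (3) with $\alpha=2-2H$. However weak the added noise is, the mixture selects order one for all sufficiently small $\mu$.

## V. CONCLUSION

Gaussianity and ergodicity do not suffice for order consistency of the LMS-Bayesian algorithm, even when the step size is chosen with full knowledge of the input law. On the class (3), accumulated errors are governed by bursts, whose logarithmic size is given by Theorem 2 whenever the Lyapunov exponent is negative. The bursts force the mixture onto its shortest filter at small step sizes, and at all step sizes under condition (b). Power scores share this defect, whereas a clipped score removes it in the small-step limit.

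These results are asymptotic in time and give no estimate of when the collapse first becomes visible. They do not contradict consistency for short-memory autoregressions.
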